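# How Reconstruction Conflicts Compound in Multi-Domain Graph Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph foundation models are pre-trained on many graphs with one set of parameters. Tong et al. recently showed that graphs with different attribute mixing place conflicting demands on a shared reconstruction model. In their two-group analysis, however, only the two extreme graphs matter, and the optimal cosine loss stays below $1-1/\sqrt2$ no matter how many domains are added. We ask how the conflict grows with the number $N$ of domains when there are many groups. Write the worst-case optimal loss as $1-a$, and let $\kappa$ be the ratio of the extreme attribute contrasts that survive propagation. For commuting mixing operators, $a^2\to1/N$ as $\kappa\to\infty$. For arbitrary mixing of one-hot attributes, and for a wider class that we call compatible, two domains behave differently from three:

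$$a^2\sim\frac{\log\log\kappa}{\log\kappa}\quad(N=2),\qquad a^2=\Theta_N\!\left(\sqrt{\log\kappa}\;e^{-\sqrt{2\log(N-1)\log\kappa}}\right)\quad(N\ge3).$$

With neither restriction, two graphs already force $a^2=4\kappa/(1+\kappa)^2$. The results hold for the nodewise loss on transitive families, which include the two-group model, and for the whole-graph cosine on all families. The main tool is a sharp noncommutative form of $(\sum_s x_s)^2\ge\sum_s x_s^2$.

**Keywords:** Graph Foundation Models, Graph Pre-training, Matrix Inequalities

## 1 Introduction

Citation networks, co-purchase networks, and knowledge graphs record different relations, so message passing mixes node attributes differently on each. Multi-domain graph pre-training nevertheless fits one model to all of them. This is attractive only if the cost of sharing stays moderate as domains are added.

In their work on ReCoG, Tong et al. [1, Proposition 1] compute this cost for two node groups whose attributes form an angle $\vartheta$. Suppose that two linear propagation steps on graph $s$ preserve a fraction $t_s$ of the contrast between the groups. Each graph alone can be reconstructed exactly, but the best shared affine decoder has worst-node loss

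$$1-\cos\bigl(\tfrac12\arcsin(\chi\sin\vartheta)\bigr),\qquad \chi=\frac{\kappa-1}{\kappa+1},\quad \kappa=\frac{t_{\max}}{t_{\min}}.$$

This formula suggests that conflict is bounded and pairwise. We find that both properties fail with more groups, as Table 1 shows.

**Table 1.** Worst-case cost $1-a$ of sharing one model among $N$ graphs. Limits are taken as $\kappa\to\infty$.

| Family | Graphs | $a^2$ |
|---|---|---|
| Two groups [1] | any $N$ | greater than $1/2$ |
| Commuting | any $N$ | $\Theta(1/\min\{N,\kappa\})$, with limit $1/N$ |
| Compatible, such as one-hot | $N=2$ | $(1+o(1))\log\log\kappa/\log\kappa$ |
| Compatible, such as one-hot | fixed $N\ge3$ | $\Theta_N(ue^{-u})$, where $u=\sqrt{2\log(N-1)\log\kappa}$ |
| Unrestricted | any $N\ge2$ | exactly $4\kappa/(1+\kappa)^2$ |

Going beyond two groups raises two difficulties. First, the mixing operators need not share eigenvectors, so the problem does not split into scalar contrasts. Second, the training loss normalizes each node separately and is not convex, so a model might gain by sacrificing some nodes. We handle the first with a determinant inequality applied at every scale of the spectrum. We handle the second with a product construction on which sacrificing nodes gains nothing asymptotically.

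Our contributions are the following:

- We reduce the worst-case cost of sharing exactly to a problem about positive definite matrices.
- We show that for commuting mixing, the worst case of the pre-training objective is exactly $1-1/\sqrt N$. The lower bound on this objective in [1] decays as $1/N$.
- We prove a sharp trace inequality and derive the two compatible rates. Paths attain the rate for two domains, and branching trees attain it for three or more.

## 2 Related Work

**Multi-domain graph pre-training.** MDGPT [3] aligns source graphs with domain tokens. ReCoG [1] builds node contexts by shared rules and trains with a cosine reconstruction loss related to that of GraphMAE [4]. The FLO study [2] reports that several methods gain little from additional domains, and it analyzes smoothing and interference during training. We study the loss that remains even after perfect optimization.

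**Analysis of graph convolution.** Two-class models describe how convolution changes separability [5] and when it oversmooths [6]. Proposition 1 of [1], the result closest to ours, uses such a model to quantify conflict between graphs. We keep its architecture and loss and allow any number of groups.

**Operator angles and matrix inequalities.** Kantorovich's inequality bounds the angle through which one positive definite matrix can turn a vector [7], and it has many matrix versions [8]. It supplies the lower bound in the last row of Table 1. Chehab and Raydan [9] maximize a Frobenius cosine to precondition a single matrix. We need one approximate inverse for several matrices, and our compatible guarantees exceed the Kantorovich bound by a factor $\kappa^{1-o(1)}$ in $a^2$. The proofs borrow the Ball–Barthe determinant inequality [10], the minimax theorem [11], and dot-product graph kernels [12].

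## 3 Preliminaries

Matrices are real and logarithms are natural. Unmarked norms and inner products are Euclidean or Frobenius. We write $\cos(X,Z)=\langle X,Z\rangle/(\|X\|\|Z\|)$, with $\cos(X,0)=0$, and $c_+=\max\{c,0\}$.

**Graphs and propagation.** A *family* consists of $N\ge2$ graphs on the same $K\ge2$ equal-sized node groups. Group $i$ carries a unit attribute $x_i\in\mathbb R^d$. The attributes are distinct and form the rows of $X$. Propagation on graph $s$ mixes the groups by a symmetric stochastic matrix $P_s$, and we put $T_s=P_s^2$. Groups may be single nodes. The model therefore covers all regular weighted graphs under the GCN operator $\operatorname{Norm}(W)$, the symmetric degree normalization of $W+I$.

As in [1, Proposition 1], a shared model applies a nodewise encoder, two linear propagation steps, and an affine decoder. Affine maps commute with averaging, so the output on graph $s$ is $T_sY$, where row $i$ of $Y$ is the decoded encoding of $x_i$. We allow any encoder, so $Y\in\mathbb R^{K\times d}$ is arbitrary.

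Let $\mathcal U\subseteq\mathbf 1^\perp$ be the smallest subspace that contains the centered columns of $X$ and is invariant under every $T_s$. The *contrasts* are the eigenvalues of the $T_s$ on $\mathcal U$. We assume that they are positive, so each graph alone can be reconstructed exactly. The *ratio* of the family is its largest contrast $t_{\max}$ divided by its smallest contrast $t_{\min}$.

**Multi-domain reconstruction.** Let $z_{s,i}$ be row $i$ of $T_sY$, and fix $\epsilon>0$. The losses of [1] are

$$\ell_{s,i}=1-\frac{\langle x_i,z_{s,i}\rangle}{\max\{\|z_{s,i}\|,\epsilon\}},\qquad \mathcal L_s=\frac1K\sum_i\ell_{s,i}.$$

They define three costs:

$$C_{\rm mean}=\inf_Y\frac1N\sum_s\mathcal L_s\ \le\ C_{\rm graph}=\inf_Y\max_s\mathcal L_s\ \le\ C_{\rm node}=\inf_Y\max_{s,i}\ell_{s,i}.$$

The first is the optimal pre-training objective, and the last is the quantity computed in [1]. The *alignment* is the best shared whole-graph cosine,

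$$a=\sup_Y\min_s\cos(X,T_sY). \tag{1}$$

Taking $Y=X$ shows that $a>0$.

**Classes of families.** We call a family:

- *commuting* if the $T_s$ commute. Propagating over one regular context graph at different strengths is an example.
- *compatible* if the attribute similarity matrix $XX^\top$ commutes with every $T_s$. One-hot attributes, $X=I$, are compatible with any mixing. So are whitened attributes whose neighborhood averages are linear functions of the node's own attribute.
- *transitive* if a finite symmetry group acts transitively on the indices and by orthogonal maps $R_g$ on $\mathbb R^d$, with $x_{gi}=R_gx_i$ and $P_s(gi,gj)=P_s(i,j)$.

The two-group model has all three properties.

## 4 Method

We first replace families by matrices (Section 4.1) and show that any such matrices can be realized by graphs (Section 4.2). We then construct shared models by weighted least squares (Section 4.3).

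### 4.1 Reduction to Matrix Instances

An *instance* consists of a nonzero $X\in\mathbb R^{m\times d}$ and positive definite $m\times m$ matrices $T_1,\dots,T_N$. Its ratio is the largest eigenvalue of any $T_s$ divided by the smallest. Alignment, commutativity, and compatibility are defined as before. Let $a_{\rm all}(N,\kappa)$, $a_{\rm comm}(N,\kappa)$, and $a_{\rm compat}(N,\kappa)$ be the infima of (1) over all, commuting, and compatible instances of ratio at most $\kappa$, in any dimension.

**Proposition 1 (Reduction).** *Fix one of these three classes, and let $a_*$ be its value at $(N,\kappa)$. Consider families of $N$ graphs in this class with ratio at most $\kappa$.*

*(a) Every such family has $a\ge a_*$.*

*(b) Every transitive family has $C_{\rm node}=1-a$.*

*(c) Over the transitive families, $\sup C_{\rm graph}=\sup C_{\rm node}=1-a_*$.*

*Proof.* (a) Restrict the operators to $\mathcal U\oplus\mathbb R\mathbf1$, which contains the columns of $X$. Replace their common eigenvalue $1$ on $\mathbf 1$ by $t_{\max}$. This only rescales the constant component of $Y$. The new operators are the matrix functions $\min\{T_s,t_{\max}\}$, so the commutation relations persist. We obtain an instance in the same class whose alignment is at most that of the family.

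(b) A symmetry $g$ acts on $Y$ by applying $R_g$ to row $i$ and moving it to position $gi$. This action is orthogonal, fixes $X$, and commutes with each $T_s$. For $c\ge0$, each of the conditions

$$\cos(X,T_sY)>c\ \text{ for all }s,\qquad\qquad \cos(x_i,z_{s,i})>c\ \text{ for all }s,i$$

defines a convex invariant set of matrices $Y$. If either set is nonempty, averaging gives an invariant member. For invariant $Y$, all rows of $T_sY$ have equal norms and equal cosines with their attributes, so the two conditions coincide. Finally, clipping can only lower a positive cosine, and it is inactive once $Y$ is scaled up.

(c) Parts (a) and (b) give $C_{\rm graph}\le C_{\rm node}\le1-a_*$. Lemma 1 below gives $\sup C_{\rm graph}\ge1-a_*$. ∎

### 4.2 Realizing Instances as Graphs

Fix an instance and scale it so that $\|X\|=1$. After an orthogonal change of basis, some column of $X$ has nonzero entries with distinct absolute values. Let $\Gamma$ be the group of signed $m\times m$ permutation matrices. Index $K=|\Gamma|^r$ nodes by $g=(g_1,\dots,g_r)\in\Gamma^r$, and set

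$$\tilde x_g=\frac{(g_1X,\dots,g_rX)}{\sqrt r},\qquad \tilde P_s(g,h)=\frac1K\Bigl(1+\gamma m\sum_{l=1}^r\langle g_lT_s^{1/2},h_l\rangle\Bigr). \tag{2}$$

The attributes are distinct unit vectors. For small $\gamma>0$, each $\tilde P_s$ is symmetric and stochastic with positive entries. Its diagonal is a constant $\pi_s$, so $\tilde P_s=\operatorname{Norm}(\tilde P_s/\pi_s-I)$ is a GCN operator. Put $\tilde T_s=\tilde P_s^2$. We call a function on $\Gamma^r$ *linear* if it is a linear combination of the entries of $g_1,\dots,g_r$.

**Lemma 1 (Realization).** *The family (2) is transitive, and it is commuting or compatible whenever the instance is. Its ratio and alignment are at most those of the instance. For every $Y$ there is a $Y'$ with linear columns such that*

$$\mathcal L_s(Y)\ge1-\cos(\tilde X,\tilde T_sY')_+-o(1)\qquad\text{for all }s,$$

*where the error tends to zero as $r\to\infty$, uniformly in $Y$.*

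The proof is in Appendix A.

### 4.3 Shared Models from Weighted Least Squares

For an instance and nonzero weights $\lambda\in[0,\infty)^N$, define

$$A_s=\lambda_sT_s,\qquad A=\sum_sA_s,\qquad B=\sum_sA_s^2,\qquad E(\lambda)=\frac{\langle X,AB^{-1}AX\rangle}{\|X\|^2}.$$

The matrix $B^{-1}AX$ minimizes $\sum_s\|A_sY-X\|^2$.

**Lemma 2 (Least-squares bounds).** *Every instance satisfies $a^2\ge\inf_\lambda E(\lambda)/N$. Moreover, every $Y$ satisfies*

$$\frac1N\sum_s\cos(X,T_sY)_+\le\sup_\lambda\sqrt{E(\lambda)/N}.$$

*Proof.* Let $\|X\|=1$, and take $c>0$ with $Nc^2<\inf_\lambda E(\lambda)$. The functions $\phi_s(Y)=\langle X,T_sY\rangle-c\|T_sY\|$ are concave and positively homogeneous. For $\lambda$ in the probability simplex, the choice $Y=B^{-1}AX$ gives $\langle X,AY\rangle=\sum_s\|A_sY\|^2=E(\lambda)$. Hence

$$\sum_s\lambda_s\phi_s(Y)\ge E(\lambda)-c\sqrt{NE(\lambda)}>0.$$

The minimax theorem, applied on the simplex and the unit ball, yields one $Y$ with $\phi_s(Y)>0$ for every $s$. Thus $a\ge c$.

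For the second claim, put $\lambda_s=1/\|T_sY\|$ if the cosine on graph $s$ is positive, and $\lambda_s=0$ otherwise. We may assume $\lambda\ne0$. The positive cosines sum to $\langle X,AY\rangle\le\sqrt{E(\lambda)\langle Y,BY\rangle}\le\sqrt{NE(\lambda)}$. ∎

## 5 Theoretical Analysis

We now evaluate the three worst cases. This section proves the lower bounds on alignment, and Section 6 gives the matching examples. The remaining proofs are in Appendix A.

**Unrestricted and commuting mixing.** In the first case the number of domains is irrelevant. In the second it determines the limiting cost.

**Proposition 2 (Unrestricted and commuting costs).** *Let $N\ge2$ and $\kappa\ge1$.*

*(a) $a_{\rm all}^2=4\kappa/(1+\kappa)^2$.*

*(b) $1/\min\{N,\kappa\}\le a_{\rm comm}^2\le4/\min\{N,\kappa\}$, and $a_{\rm comm}^2\to1/N$ as $\kappa\to\infty$.*

*(c) Over all transitive commuting families of $N$ graphs, each of $C_{\rm mean}$, $C_{\rm graph}$, and $C_{\rm node}$ has supremum $1-1/\sqrt N$.*

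*Proof.* Let $\chi=(\kappa-1)/(\kappa+1)$. The choice $Y=2X/(t_{\min}+t_{\max})$ gives $\|T_sY-X\|\le\chi\|X\|$. Hence

$$a^2\ge1-\chi^2=\frac{4\kappa}{(1+\kappa)^2}\ge\frac1\kappa,$$

which is Kantorovich's bound. If the $T_s$ commute, simultaneous diagonalization gives $AB^{-1}A\succeq I$. Lemma 2 then gives $a^2\ge1/N$, and Proposition 1 bounds the costs in (c). Sections 6.1 and 6.2 prove the reverse inequalities. ∎

**Sums of squares without commutativity.** The step $AB^{-1}A\succeq I$ fails for general matrices. The next theorem measures how far it can fail on average.

**Theorem 1 (Trace inequality).** *Let $A_1,\dots,A_N$ be positive semidefinite $m\times m$ matrices whose sum is invertible and has condition number at most $\kappa$. Put*

$$\psi=\frac1m\operatorname{tr}\Bigl[\Bigl(\sum_sA_s\Bigr)^2\Bigl(\sum_sA_s^2\Bigr)^{-1}\Bigr].$$

*If $N=2$, then $\psi\,\kappa^{\psi/2}\ge1$. If $N\ge3$, then $\psi\ge e^{-8}ue^{-u}$, where $u=\sqrt{2\log(N-1)\log\kappa}$.*

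Neither bound depends on the dimension $m$.

**Two domains versus three.** Compatibility turns this trace bound into a reconstruction guarantee.

**Theorem 2 (Compatible cost).** *As $\kappa\to\infty$,*

$$a_{\rm compat}(2,\kappa)^2=(1+o(1))\frac{\log\log\kappa}{\log\kappa},\qquad a_{\rm compat}(N,\kappa)^2=\Theta_N(ue^{-u})\quad\text{for fixed }N\ge3,$$

*with $u$ as in Theorem 1. The same formulas hold for the infimum of $(1-C_{\rm node})^2$ over transitive families with one-hot attributes and ratio at most $\kappa$.*

*Proof.* In a compatible instance, every eigenspace of $XX^\top$ is invariant under all $T_s$. Therefore

$$E(\lambda)=\frac{\operatorname{tr}(XX^\top AB^{-1}A)}{\operatorname{tr}(XX^\top)}$$

is a convex combination of the values of $\psi$ on these eigenspaces. On each of them, $A$ has condition number at most $\kappa$.

For $N\ge3$, Theorem 1 and Lemma 2 give $a^2\ge e^{-8}ue^{-u}/N$. For $N=2$, they give $a^2\ge\psi_0/2$, where $\psi_0\kappa^{\psi_0/2}=1$. The number $x=\frac12\psi_0\log\kappa$ satisfies $xe^x=\frac12\log\kappa$, so $x\sim\log\log\kappa$.

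Section 6.3 proves the upper bounds, and Appendix A realizes them with one-hot attributes. ∎

Theorem 2 gives the contrast ratio needed to force a cost of $1-\delta$ as $\delta\to0$. Two compatible graphs need $\log\kappa\sim\delta^{-2}\log\delta^{-2}$, whereas $N\ge3$ graphs need only $\log\kappa\sim2\log^2(1/\delta)/\log(N-1)$. It also shows that $a_{\rm compat}(N,\kappa)/a_{\rm compat}(N-1,\kappa)\to0$ for each $N\ge3$. The alignment of a family can thus be an arbitrarily small fraction of the alignment of every proper subfamily.

## 6 Extremal Families

We construct instances that answer three questions. **Q1:** Can two graphs attain Kantorovich's bound? **Q2:** Can commuting graphs force $a^2$ down to $1/N$? **Q3:** Are the compatible guarantees tight?

### 6.1 Two Reflected Graphs (Q1)

With $\chi=(\kappa-1)/(\kappa+1)$, take $X=(1,0)^\top$ and

$$T_\pm=I+\chi\begin{pmatrix}-\chi&\pm\sqrt{1-\chi^2}\\ \pm\sqrt{1-\chi^2}&\chi\end{pmatrix}.$$

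Both matrices have eigenvalues $1-\chi$ and $1+\chi$, so the ratio is $\kappa$. Reflection in the first axis fixes $X$ and exchanges them. Averaging as in Proposition 1(b) shows that $Y=X$ is optimal, and $\cos(X,T_\pm X)=\sqrt{1-\chi^2}$. Repeating a matrix extends the example to any $N$. This proves Proposition 2(a).

### 6.2 Competing Coordinates (Q2)

For $n\le N$, take $X=I_n$. For $s\le n$, let $T_s$ be the identity with its $s$-th diagonal entry replaced by $\kappa$, and repeat matrices if $n<N$. Averaging over conjugation by signed permutations shows that $Y=I$ is optimal, so

$$a^2=\frac{(\kappa+n-1)^2}{n(\kappa^2+n-1)}.$$

For $n=N$ this tends to $1/N$. For $n=\min\{N,\lfloor\kappa\rfloor+1\}$ it is at most $4/n$. This proves Proposition 2(b).

For the mean objective, index coordinates by $j\in\{1,\dots,R\}^N$. Take $X=I$ and $T_s=\operatorname{diag}(R^{2j_s})$. Then $E(\lambda)$ is the average over $j$ of

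$$\frac{\bigl(\sum_s\lambda_sR^{2j_s}\bigr)^2}{\sum_s\bigl(\lambda_sR^{2j_s}\bigr)^2}\le N.$$

The quotient of two given nonzero terms lies in $[1/R,R)$ for at most one value of $j_s-j_{s'}$. Hence, outside a fraction $N^2/R$ of the coordinates, one term is at least $R$ times every other. It follows that $E(\lambda)\le(1+N/R)^2+N^3/R$ for all $\lambda$.

Realize this instance by (2). By (3) in Appendix A, the restriction of that family to linear functions is an instance with the same $E(\lambda)$. Lemmas 1 and 2 give $C_{\rm mean}\ge1-\sup_\lambda\sqrt{E(\lambda)/N}-o(1)$. Letting $r\to\infty$ and then $R\to\infty$ proves Proposition 2(c).

### 6.3 Paths and Trees (Q3)

Put $b=N-1$. Index coordinates by the $m$ vertices of the full $b$-ary tree of depth $L\ge1$, which is a path when $N=2$. Write $|v|$ for the depth of $v$. For $s\le b$, let $J_s$ be the adjacency matrix of the edges that join each internal vertex to its $s$-th child. Put $J_N=-\sum_{s\le b}J_s$. For $0<\theta\le1$, define

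$$\eta_j^2=\frac{\theta}{Lb^j},\qquad D=\operatorname{diag}\bigl(\eta_1\cdots\eta_{|v|}\bigr)_v,\qquad T_s=D\Bigl(I+\frac{J_s}{2N}\Bigr)D,\qquad X=I.$$

**Lemma 3 (Tree instance).** *This compatible instance has ratio at most $\kappa_L=3(L/\theta)^Lb^{L(L+1)/2}$ and alignment at most $(1+4N^2\sqrt\theta)/\sqrt m$.*

*Proof.* The tree has maximum degree at most $N$, so $\|J_s\|_{\rm op}\le N$ and $\frac12D^2\preceq T_s\preceq\frac32D^2$. This bounds the ratio.

Fix $Y\ne0$, and put

$$Z_s=T_sY,\qquad Z=\frac1N\sum_sZ_s=D^2Y,\qquad \zeta=\frac1N\sum_s\|Z_s\|\ge\|Z\|.$$

Then $DJ_sD^{-1}Z=2N(Z_s-Z)$. For $s\le b$, split $DJ_sD^{-1}=U_s+V_s$. Here $U_s$ has entry $1/\eta_{|v|}$ at position $(\operatorname{parent}(v),v)$ for every $s$-th child $v$, and $V_s$ has entry $\eta_{|v|}$ at the transposed position. Each row and column of $V_s$ has at most one nonzero entry, so $\|V_s\|_{\rm op}\le1$.

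Let $z_v$ be row $v$ of $Z$. Then

$$\Bigl(\sum_{v\ne\rm root}\frac{\|z_v\|^2}{\eta_{|v|}^2}\Bigr)^{1/2}\le\sum_{s\le b}\|U_sZ\|\le\sum_{s\le b}\bigl(2N\|Z_s\|+(2N+1)\zeta\bigr)\le4N^2\zeta.$$

Since $\sum_{v\ne\rm root}\eta_{|v|}^2=\theta$, Cauchy–Schwarz gives

$$\operatorname{tr}Z\le\sum_v\|z_v\|\le(1+4N^2\sqrt\theta)\zeta.$$

On the other hand, if $\cos(I,Z_s)\ge c$ for every $s$, then $\operatorname{tr}Z\ge c\sqrt m\,\zeta$. ∎

For $N=2$, take $\theta=1/\log L$. Then $m=L+1$ and $\log\kappa_L\sim L\log L$. The largest $L$ with $\kappa_L\le\kappa$ satisfies $L\sim\log\kappa/\log\log\kappa$, and $a^2\le(1+o(1))/L$.

For $N\ge3$, take $\theta=1$ and put $y=L\log b$. For some constant $c_N>0$,

$$2\log b\,\log\kappa_L=y^2+2y\log y+O_N(y)\le(y+\log y+c_N)^2.$$

Thus, for large $\kappa$, the depth $L=\lfloor(u-\log u-c_N)/\log b\rfloor$ satisfies $\kappa_L\le\kappa$. Since $m\ge e^y$, we get $a^2\le25N^4e^{-y}=O_N(ue^{-u})$.

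These are the upper bounds in Theorem 2. By Lemma 2, they also show that Theorem 1 is asymptotically sharp for $N=2$, and sharp up to a factor depending only on $N$ otherwise.

## 7 Conclusion

We determine how the reconstruction conflict identified in [1] grows with the number of domains. Commuting mixing limits the cost to $1-1/\sqrt N$. Noncommuting mixing can drive it to $1$, and for compatible attributes a third domain reduces the required contrast ratio from exponential to quasi-polynomial in $1/\delta$.

Like the two-group formula, these results concern linear propagation with the same attributes on every graph. Without transitivity, our guarantees apply to the whole-graph cosine only. The extremal graphs are large and weighted, so they do not predict losses on benchmarks. The worst case of $C_{\rm mean}$ for noncommuting mixing remains open.

## A Supplementary Proofs

We prove Lemma 1, then Theorem 1, and finally the one-hot statement of Theorem 2.

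**Structure of the family in Lemma 1.** For uniform $g\in\Gamma^r$, the entries of $\sqrt m\,g_1,\dots,\sqrt m\,g_r$ are centered and orthonormal. Hence $\tilde T_s$ fixes constants and annihilates every function orthogonal to both the constant and the linear functions. On linear functions it acts by

$$g_lM\longmapsto\gamma^2g_lT_sM\qquad\text{for every matrix }M\text{ with }m\text{ rows}. \tag{3}$$

Likewise, $\tilde X\tilde X^\top$ acts as a multiple of $g_lM\mapsto g_lXX^\top M$ and vanishes on the orthogonal complement of the linear functions. This proves the claims about ratio, commutativity, and compatibility.

Left multiplication by $\Gamma^r$ and permutation of the $r$ blocks are symmetries, so the family is transitive. An invariant $Y$ has rows $(g_1M,\dots,g_rM)$, and by (3) its cosine on graph $s$ is $\cos(X,T_sM)$. Averaging over the symmetries therefore bounds the alignment by that of the instance. ∎

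**Loss bound in Lemma 1.** Let $\xi$ be the vector of entries of $\sqrt m\,(g_1,\dots,g_r)$ for uniform $g$. It has identity covariance and consists of independent centered blocks $\xi_l$ of norm $m$. Every square matrix $Q$ of matching size satisfies

$$\operatorname{Var}(\xi^\top Q\xi)\le2m^4\|Q\|^2. \tag{4}$$

Indeed, the terms $\xi_l^\top Q_{ll}\xi_l$ and $\xi_l^\top(Q_{ll'}+Q_{l'l}^\top)\xi_{l'}$ for $l<l'$ are pairwise uncorrelated. Their variances are at most $m^4\|Q_{ll}\|^2$ and $2\|Q_{ll'}\|^2+2\|Q_{l'l}\|^2$, respectively.

The attribute at a random node is $x=C\xi$, where $\|C\|_{\rm op}\le r^{-1/2}$. The output on graph $s$ is $z_s=\mu+G_s\xi$, where $\mu$ is the mean row of $Y$. Put $k=\lceil\sqrt r\rceil$. Let $\Pi$ be the orthogonal projection onto the span of $\mu$ and the top $k$ left singular vectors of every $G_s$. Let $Y'$ be the linear part of $Y(I-\Pi)$, so that its outputs are $z_s'=(I-\Pi)z_s$.

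Fix $s$, and put $\nu=\|(I-\Pi)G_s\|$ and $c_s=\cos(\tilde X,\tilde T_sY')$. Each of the following estimates holds with probability $1-o(1)$, uniformly in $Y$.

1. We have $\|\Pi x\|=o(1)$, because $\mathbb E\|\Pi x\|^2\le(Nk+1)/r$.

2. We have $\langle x,z_s'\rangle\le(c_s+o(1))\nu$. The mean is $c_s\nu$, and (4) bounds the variance by $2m^4\nu^2/r$.

3. We have $\|z_s\|\ge(1-o(1))\nu$.

To prove the third, assume $\nu>0$ and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $G_s$. Then $\nu^2\le\sum_{j>k}\sigma_j^2$, so $\sigma_k>0$. Define a contraction $\Lambda$ in two steps: shrink the left singular directions so that the singular values become $\min\{\sigma_j,\sigma_k\}$, and then project out the image of $\mu$. The matrix $\hat G=\Lambda G_s$ satisfies

$$\|z_s\|\ge\|\hat G\xi\|,\qquad\|\hat G\|_{\rm op}\le\sigma_k,\qquad\|\hat G\|^2\ge(k-1)\sigma_k^2+\nu^2.$$

The variable $\|\hat G\xi\|^2$ has mean $\|\hat G\|^2$, and by (4) its variance is at most $2m^4\|\hat G\|^4/(k-1)$. Chebyshev's inequality gives the estimate.

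Together, the three estimates give, with probability $1-o(1)$,

$$\langle x,z_s\rangle=\langle\Pi x,z_s\rangle+\langle x,z'_s\rangle\le\bigl((c_s)_++o(1)\bigr)\|z_s\|.$$

Such nodes have clipped loss at least $1-(c_s)_+-o(1)$, and all other losses are nonnegative. ∎

**A determinant bound at every scale.** In the setting of Theorem 1, put $A=\sum_sA_s$ and $B=\sum_sA_s^2$. The matrix $B$ is invertible because $Bv=0$ implies $Av=0$. Choose an orthonormal basis in which $A=\operatorname{diag}(\alpha_1,\dots,\alpha_m)$ with $\alpha_1\ge\dots\ge\alpha_m$. Define

$$p_i=\alpha_i^2(B^{-1})_{ii},\qquad\Delta_i=\log(\alpha_i/\alpha_{i+1})\ge0.$$

Then $\sum_ip_i=m\psi$ and $\sum_{i<m}\Delta_i\le\log\kappa$. We claim that for $1\le k\le m$,

$$\sum_{j\le k}\log\frac1{p_j}\le\sum_{i<k}\Delta_i\min\Bigl\{k-i,\ (N-2)i+\frac{m\psi}N\Bigr\}. \tag{5}$$

Let $F$ consist of the first $k$ rows of $[A_1\ \cdots\ A_N]$, and denote its columns by $f_{s,i}$. Then $FF^\top=B_k$, the leading $k\times k$ block of $B$. The Schur complement formula gives

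$$(B_k^{-1})_{ii}\le(B^{-1})_{ii}=p_i/\alpha_i^2\qquad(i\le k). \tag{6}$$

The matrix $H=F^\top B_k^{-1}F$ is an orthogonal projection of rank $k$. Let $H_i$ be its $N\times N$ principal block indexed by $(1,i),\dots,(N,i)$, and put $\tau_i=\operatorname{tr}H_i$. Thus $\sum_i\tau_i=k$.

The vector $\sum_sf_{s,i}$ is $\alpha_i$ times the $i$-th basis vector if $i\le k$, and is zero otherwise. By (6), the quadratic form of $H_i$ at the unit vector $\mathbf1/\sqrt N$ is at most $p_i/N$. Since $H_i\preceq I$, the other $N-1$ directions contribute at most one each to the trace. Hence $\tau_i\le N-1+p_i/N$, and

$$\sum_{j\le i}\tau_j\le\min\{k,\ (N-1)i+m\psi/N\}. \tag{7}$$

Let $\Omega$ be diagonal with entry $1/\max\{\alpha_j,\alpha_k\}$ at position $(s,j)$. By Cauchy–Binet, $t\mapsto\log\det(F\Omega^tF^\top)$ is the logarithm of a nonnegative combination of exponentials, so it is convex. Comparing its value at $1$ with its tangent at $0$ gives the Ball–Barthe inequality

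$$\log\det(F\Omega F^\top)\ge\log\det B_k-\sum_j\tau_j\log\max\{\alpha_j,\alpha_k\}.$$

We bound both determinants. Since $0\preceq A_s\preceq A$, we have $A_sA^{-1}A_s\preceq A_s$. The entries of $\Omega$ are at most $1/\alpha_j$, so $F\Omega F^\top\preceq\operatorname{diag}(\alpha_1,\dots,\alpha_k)$. Hadamard's inequality for $B_k^{-1}$, together with (6), gives $\det B_k\ge\prod_{j\le k}\alpha_j^2/p_j$. Substituting these bounds and using $\sum_j\tau_j=k$,

$$\sum_{j\le k}\log\frac1{p_j}\le\sum_{j<k}(\tau_j-1)\log\frac{\alpha_j}{\alpha_k}=\sum_{i<k}\Delta_i\Bigl(\sum_{j\le i}\tau_j-i\Bigr).$$

Now (7) proves (5). ∎

**Two matrices in Theorem 1.** Take $N=2$ and $k=m$ in (5). By Jensen's inequality, the left side is at least $m\log(1/\psi)$. The right side is at most $\frac12m\psi\log\kappa$. Hence $\psi\kappa^{\psi/2}\ge1$. ∎

**Three or more matrices in Theorem 1.** Put $b=N-1$ and $h=\log(1/\psi)$. If $h\le\max\{1,u/2\}$, then $\psi\ge\min\{e^{-1},e^{-u/2}\}\ge ue^{-u}$. We may therefore assume $h>\max\{1,u/2\}$.

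Define $p(x)=p_{\lceil mx\rceil}$ on $(0,1]$, so that $\int_0^1p=\psi$, and put $x_i=i/m$. For $0\le y\le1$,

$$\int_0^y\log\frac1{p(x)}\,dx\le\sum_{i<m}\Delta_i\Bigl(\min\{(y-x_i)_+,(b-1)x_i\}+\frac\psi N\Bigr). \tag{8}$$

At $y=k/m$ this follows from (5), and at $y=0$ it is trivial. Between consecutive such points, the left side is affine and the right side is concave, so (8) holds throughout.

Multiply (8) by $y^{-2}$ and integrate over $[y_0,1]$, where $y_0=h\psi=he^{-h}<1$. For every $x>0$,

$$\int_0^\infty\min\{(y-x)_+,(b-1)x\}\,\frac{dy}{y^2}=\int_x^{bx}\frac{dt}t=\log b.$$

The integrated right side is therefore at most $\bigl(\log b+\frac1{Nh}\bigr)\log\kappa$.

For the left side, put $c=h/\psi$. The inequality $\log t\le t-1$ gives $\log(1/p(x))\ge1+\log(cx)-cx\,p(x)$. Thus

$$\int_0^y\log\frac1{p(x)}\,dx\ge y\log(cy)-c\int_0^yx\,p(x)\,dx.$$

After the weighted integration, the subtracted term is at most $c\int_0^1p=h$. Put $w=\log c=h+\log h$, and note that $cy_0=h^2$. We obtain

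$$\tfrac12w^2-2\log^2h-h\le\Bigl(\log b+\frac1{Nh}\Bigr)\log\kappa.$$

Equivalently,

$$w^2\le u^2+\frac{u^2}{Nh\log b}+4\log^2h+2h.$$

Since $u<2h$ and $N\log b\ge3\log2>2$, the second term on the right is at most $2h$. Also $4\log^2h\le3h$ for $h\ge1$. Hence $w^2\le u^2+7w$, which forces $w\le u+7$. Finally,

$$\psi=he^{-w}\ge\tfrac u2e^{-u-7}\ge e^{-8}ue^{-u}.\qquad∎$$

**One-hot attributes in Theorem 2.** One-hot families are compatible, so the lower bounds follow from Proposition 1(a) and (b). For the upper bounds, let $(I_m;T_1,\dots,T_N)$ be the instance of Lemma 3, and let $a_0$ be its alignment.

Choose a large prime $q\equiv1\pmod m$. Index nodes by the $K=q(q-1)$ invertible affine maps of $\mathbb F_q$, and take $X=I_K$. This group is doubly transitive on $\mathbb F_q$, so its orthogonal representation $\rho$ on the zero-sum vectors of $\mathbb R^q$ is absolutely irreducible. By Schur orthogonality, the $(q-1)^2$ entries of $\rho$ are centered, mutually orthogonal functions of equal norm.

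Define $P_s$ to fix constants, to act on these entries by

$$\rho(g)\longmapsto\gamma\,\rho(g)\bigl(T_s^{1/2}\oplus\dots\oplus T_s^{1/2}\bigr),$$

and to act as the scalar $\gamma\sqrt{t_{\min}}$ on the remaining $q-2$ dimensions. It is symmetric and commutes with left translations. Its entries are positive for small $\gamma$. We thus obtain a transitive one-hot family with the same ratio as the instance.

In a common orthonormal basis, $P_s^2$ consists of $n=(q-1)^2/m$ copies of $\gamma^2T_s$ and one block of size $K/q$. Given $Y$, let $Y_1,\dots,Y_n$ be its corresponding $m\times m$ diagonal blocks. By the definition of $a_0$, some $s$ satisfies

$$\operatorname{tr}\Bigl(T_s\sum_lY_l\Bigr)\le a_0\sqrt m\,\Bigl\|T_s\sum_lY_l\Bigr\|\le a_0\sqrt{mn}\Bigl(\sum_l\|T_sY_l\|^2\Bigr)^{1/2}.$$

The last block contributes at most $\sqrt{K/q}\,\|P_s^2Y\|$ to the trace. Since $mn\le K$,

$$\operatorname{tr}(P_s^2Y)\le(a_0+q^{-1/2})\sqrt K\,\|P_s^2Y\|.$$

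The family therefore has alignment at most $a_0+q^{-1/2}$. Letting $q\to\infty$ and applying Proposition 1(b) completes the proof. ∎
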